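# A Short Proof that Tier-based Strictly Local Languages Are Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jardine and Heinz (2016) showed that the Tier-based Strictly 2-Local (TSL$_2$) languages can be identified from positive examples in polynomial time and data. This paper gives a short, self-contained proof. The two conditions under which their algorithm removes a symbol from the tier are merged into one, which guarantees that a removal never enlarges the conjectured language. The proof therefore needs no theory of canonical grammars and no classification of tier symbols. It works unchanged for TSL$_k$ with any fixed $k$.

## 1 Introduction

A Tier-based Strictly $k$-Local (TSL$_k$) grammar erases the symbols outside a set called the *tier* and checks the short factors of what remains (Heinz et al., 2011). If the tier is known, a learner only has to record the factors it sees (García et al., 1990; Heinz, 2010). The difficulty is to find the tier without trying every subset of the alphabet.

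Jardine and Heinz (2016) solved this problem for $k=2$ with the Tier-based Strictly 2-Local Inference Algorithm (2TSLIA), which starts from the whole alphabet and removes symbols one at a time. Jardine and McMullin (2017) gave a faster learner for every $k$, which tests whether a symbol can be freely inserted and deleted. Lambert and Rogers (2020) use closure under insertion and deletion to characterize the class, and Lambert (2021) uses it to learn the class online.

The proofs of Jardine and Heinz and of Jardine and McMullin show that symbols off the target tier are removed and that symbols on it are kept. The second claim is the harder one, and it is false for arbitrary grammars, since a tier may contain redundant symbols. Both proofs therefore fix a canonical grammar. They then argue separately about tier symbols that occur in a forbidden factor and tier symbols that only serve to break one up.

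The present proof does without the second claim. It starts from any grammar for the target and shows that *whatever* the algorithm removes, the conjectured language does not grow. Together with the easy first claim, this forces the final conjecture to be correct.

The greedy removal of symbols is due to Jardine and Heinz, and learnability for general $k$ to Jardine and McMullin. The insertion and deletion of non-tier symbols comes from the work cited above. Building a sample from witnesses for a learner's decisions is a standard technique (see de la Higuera, 2010). What this paper contributes is the single removal test and the argument based on it. No earlier result is assumed.

§2 gives a motivating example, and §3 and §4 supply the definitions. §5 presents the algorithm, relates it to the 2TSLIA, and proves the theorem. §6 draws two consequences, and §7 concludes.

## 2 Linguistic motivation

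The leading example of Jardine and Heinz is the Latin suffix *-alis*. It becomes *-aris* after a stem containing *l* (*militaris*), unless an *r* comes in between (*floralis*). The pattern can be idealized by forbidding $ll$ on the tier $\{l,r\}$. Here $l$ is on the tier because it is restricted, whereas $r$ is there only because it separates two occurrences of $l$. These are the two kinds of tier symbol that earlier proofs treat separately.

## 3 Preliminaries

Throughout, $\Sigma$ is an alphabet of $s\ge 1$ symbols and $k\geq 2$ is a fixed integer. Constants hidden in $O(\cdot)$ depend only on $k$. The empty string is $\lambda$, and $\rtimes,\ltimes\notin\Sigma$ mark the two ends of a word. A *factor* of a string is a contiguous, possibly empty, piece of it.

A *sample* of a language $L\subseteq\Sigma^*$ is a finite set $I\subseteq L$, and its *size* is $\|I\|=\sum_{w\in I}|w|$. We use de la Higuera's (1997) refinement of Gold's (1967) learning criterion.

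**Definition 1.** *A sample $D$ of $L$ is* characteristic *for a learner if the learner returns a grammar for $L$ on every sample $I$ with $D\subseteq I\subseteq L$. The learner* identifies *a class* in polynomial time and data *if it runs in time polynomial in $\|I\|$ and each language in the class has a characteristic sample whose size is polynomial in the size of any grammar for that language.*

Jardine and Heinz regard $\Sigma$ as fixed, so a data bound depending only on $s$ is a constant. Our bounds are also polynomial in $s$.

## 4 Tier-based Strictly Local Languages

For $U\subseteq\Sigma$, let $E_U$ be the map on strings that erases the symbols of $\Sigma-U$ and keeps everything else, including the end markers. For $w\in\Sigma^*$ and $X\subseteq\Sigma^*$, put

$$F_U(w)=\{f : f \text{ is a factor of } E_U(\rtimes w\ltimes),\ |f|\le k\},\qquad F_U(X)=\bigcup_{w\in X}F_U(w).$$

**Definition 2.** *A TSL$_k$ grammar is a pair $\langle T,S\rangle$, where $T\subseteq\Sigma$ and $S\subseteq F_T(\Sigma^*)$ is closed under taking factors. It generates the TSL$_k$ language $\{w\in\Sigma^* : F_T(w)\subseteq S\}$.*

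The usual definition lists only the factors of length exactly $k$, together with any shorter strings of the form $\rtimes u\ltimes$. Closing such a list under factors gives an equivalent grammar in our sense, and keeping only the members of $S$ of those two forms converts it back.

Erasing symbols from a string sends each of its factors to a factor of the result, without increasing its length. This gives the following.

**Remark 1.** *If $V\subseteq U$ and $f\in F_U(X)$, then $E_V(f)\in F_V(X)$.*

## 5 Algorithm

### 5.1 The removal test

**Algorithm 1.** The input is a sample $I$.

1. Set $U:=\Sigma$.
2. For each $\sigma\in\Sigma$, in a fixed order, carry out the following *round*. Let $V=U-\{\sigma\}$, and set $U:=V$ if

$$\text{for all } f\in F_U(\Sigma^*):\qquad E_V(f)\in F_V(I)\ \Longrightarrow\ f\in F_U(I). \tag{$*$}$$

3. Return $\langle U,F_U(I)\rangle$.

In words, $\sigma$ is removed when every factor that would be allowed after the removal is already allowed before it.

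**Example 1.** Let $\Sigma=\{a,l,r\}$ and $k=2$, and let $I$ be a sufficiently rich sample of the pattern in §2. The symbol $a$ passes $(*)$. Both $l$ and $r$ fail at $f=ll$, which is not in $F_U(I)$. For $\sigma=l$ we have $E_V(f)=\lambda\in F_V(I)$, and for $\sigma=r$ we have $E_V(f)=ll\in F_V(lrl)$.

### 5.2 Relation to the 2TSLIA

This subsection serves only to transfer the theorem to the algorithm as Jardine and Heinz wrote it.[^1] Let $k=2$. A *path* of $I$ is a triple $\langle x,Z,y\rangle$ such that, for some $w\in I$, the string $\rtimes w\ltimes$ has an occurrence of $x$ before an occurrence of $y$, and $Z$ is the set of symbols between them. For $x,y\in U\cup\{\rtimes,\ltimes\}$, call $xy$ *attested* if there is such a path with $Z\cap U=\emptyset$. This just means that $xy\in F_U(I)$.

The 2TSLIA has the same rounds as Algorithm 1, and it returns the final $U$ with its attested pairs. It removes $\sigma$ when both of the following hold.

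- **(a)** The pairs $\rtimes\sigma$ and $\sigma\ltimes$ are attested, and so are $\sigma\tau$ and $\tau\sigma$ for all $\tau\in U$.
- **(b)** If $x,y\in V\cup\{\rtimes,\ltimes\}$ and some path $\langle x,Z,y\rangle$ has $Z\cap U=\{\sigma\}$, then $xy$ is attested.

**Remark 2.** *If $k=2$ and every symbol of $\Sigma$ occurs in $I$, then Algorithm 1 and the 2TSLIA return the same grammar, up to the conversion in §4.*

Indeed, $F_U(I)$ and $F_V(I)$ then contain all possible factors of length at most 1, so only strings $f$ of length 2 matter in $(*)$. For those containing $\sigma$, the premise of $(*)$ always holds, and $(*)$ says (a). For $f=xy$ not containing $\sigma$, the premise says that some path $\langle x,Z,y\rangle$ has $Z\cap U\subseteq\{\sigma\}$, and $(*)$ says (b).

The theorem of Jardine and Heinz tacitly requires that the target use every symbol of $\Sigma$, as the next example shows. Algorithm 1 needs no such assumption.

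**Example 2.** Let $\Sigma=\{a,b,c\}$ and $L=b^*ab^*$. This language is TSL$_2$, with tier $\{a,c\}$ and permitted pairs $\rtimes a$ and $a\ltimes$. Since $c$ never occurs, (a) fails in every round, and the 2TSLIA keeps the tier $\Sigma$. On any sample containing $ab$ and $ba$, its output therefore generates $aba\notin L$. So $L$ has no characteristic sample for the 2TSLIA over this alphabet.

[^1]: The description of the 2TSLIA, and Example 2, refer to the authors' draft of July 2, 2015.

### 5.3 Identification in polynomial time and data

**Lemma 1.** *On a sample of size $n$, Algorithm 1 runs in time $O(sn+s^{k+1})$. The 2TSLIA also runs in time polynomial in $n$ and $s$.*

*Proof.* Each of the $s$ rounds scans the sample to record $F_U(I)$ and $F_V(I)$ in tables of size $O(s^k)$, and then checks $(*)$ for $O(s^k)$ strings. The 2TSLIA instead computes $O((n+1)^2)$ paths, and in each round it searches them $O(s)$ times for (a) and once per path for (b). □

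Now fix a target language $L$ and *any* TSL$_k$ grammar $\langle T,S\rangle$ for it. Algorithm 1 sees its input only through the finite sets $F_U(I)$, so its run is mathematically well defined for $I=L$, even when $L$ is infinite. Call this the *ideal run*. We show that the ideal run is correct and that a small sample forces the learner to copy it.

**Definition 3 (Distinguishing sample).** *Form $D\subseteq L$ by choosing the following words.*

1. *For each $f\in F_\Sigma(L)$, take a shortest $w\in L$ with $f\in F_\Sigma(w)$.*
2. *For each round of the ideal run in which $(*)$ fails, pick one $f$ at which it fails, and take a shortest $w\in L$ with $E_V(f)\in F_V(w)$.*

**Lemma 2.** $\|D\|=O(s^{2k-1})$.

*Proof.* There are $O(s^k)$ words in $D$. Each is a shortest $w\in L$ with $g\in F_W(w)$, for some string $g$ and some $W\subseteq\Sigma$. Mark the at most $k$ positions of $w$ used by one occurrence of $g$. Deleting unmarked symbols preserves this occurrence.

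The language $L$ is accepted by a partial deterministic automaton that remembers the last $k-1$ symbols of $T$ it has read, or all of them if there are fewer. It has $q\le(s+1)^{k-1}$ states. On $q$ consecutive unmarked symbols it would repeat a state, and cutting out the loop would contradict the minimality of $w$. So each of the at most $k+1$ unmarked stretches is shorter than $q$, and $|w|<(k+1)q=O(s^{k-1})$. □

The next lemma is the core of the proof.

**Lemma 3.** *The ideal run returns a grammar for $L$ whose tier is contained in $T$.*

*Proof.* Write $L_U$ for the language generated by $\langle U,F_U(L)\rangle$. Clearly $L\subseteq L_U$ for every $U$.

*A removal never enlarges the language.* Suppose $(*)$ holds and $w\in L_V$. For each $f\in F_U(w)$, Remark 1 gives $E_V(f)\in F_V(w)\subseteq F_V(L)$, so $f\in F_U(L)$ by $(*)$. Hence $L_V\subseteq L_U$.

*Every $\sigma\notin T$ is removed.* Let $f\in F_U(\Sigma^*)$, and suppose $E_V(f)\in F_V(w)$ with $w\in L$. Delete every $\sigma$ from $w$, and then insert copies of $\sigma$ so as to turn one occurrence of $E_V(f)$ into an occurrence of $f$ on the tier $U$. Neither step changes $E_T(w)$, so the new word is in $L$. Hence $f\in F_U(L)$, and $(*)$ holds.

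The final tier $U$ therefore satisfies $L_U\subseteq L_\Sigma$ and $U\subseteq T$. Let $w\in L_U$ and $w'=E_T(w)$. Since $U\subseteq T$, we have $E_U(w')=E_U(w)$, so $w'\in L_U\subseteq L_\Sigma$. Thus

$$F_T(w)=F_\Sigma(w')\subseteq F_\Sigma(L).$$

The map $E_T$ fixes every member of $F_T(w)$, so Remark 1 gives $F_T(w)\subseteq F_T(L)\subseteq S$. Hence $w\in L$, and $L_U=L$. □

**Lemma 4.** *If $D\subseteq I\subseteq L$, the run on $I$ returns the same grammar as the ideal run.*

*Proof.* We show by induction on the rounds that the two runs hold the same tier $U$ and that $F_U(I)=F_U(L)$. Initially this is true by item 1 of Definition 3. Suppose it is true at the start of a round.

If $(*)$ fails for $L$, then it fails for $I$ at the string $f$ picked in item 2, and both runs keep $U$.

If $(*)$ holds for $L$, then it holds for $I$, because $F_V(I)\subseteq F_V(L)$ and $F_U(I)=F_U(L)$. Both runs move to $V$. Each $f\in F_V(L)$ satisfies $E_V(f)=f$, so $(*)$ puts it in $F_U(L)=F_U(I)$, and Remark 1 then puts it in $F_V(I)$. Hence $F_V(I)=F_V(L)$. □

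**Theorem 1.** *For each fixed $k\ge2$, Algorithm 1 identifies the TSL$_k$ languages in polynomial time and data. It takes time $O(sn+s^{k+1})$ on samples of size $n$, and every target has a characteristic sample of size $O(s^{2k-1})$, which is a constant for fixed $\Sigma$. The 2TSLIA identifies the TSL$_2$ languages that use every symbol of $\Sigma$ in polynomial time, with characteristic samples of size $O(s^3)$.*

*Proof.* By Lemmas 3 and 4, $D$ is characteristic for Algorithm 1, and Lemmas 1 and 2 give the bounds. If every symbol occurs in $L$, then every symbol occurs in $D$, by item 1 of Definition 3. For $k=2$, Remark 2 then shows that $D$ is characteristic for the 2TSLIA as well. □

## 6 Discussion

Canonical grammars, which earlier proofs need at the outset, now come as a consequence. The ideal run depends on $L$ and not on the chosen grammar $\langle T,S\rangle$. By Lemma 3, the tier $U$ it returns is a tier for $L$ and is contained in the tier of every TSL$_k$ grammar for $L$. So $L$ has a least tier, and the learner converges to it whatever the order on $\Sigma$. The accompanying set $F_U(L)$ contains exactly the factors that words of $L$ use.

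The cubic data bound for $k=2$ is the one stated by Jardine and Heinz, and no learner can improve on it. Take $s=3m$ symbols and let

$$L=\{c_1c_2\cdots c_m\,a_i\,b_j : 1\le i,j\le m\}.$$

Every subset $C\subseteq L$ is itself a TSL$_2$ language, generated by $\langle\Sigma,F_\Sigma(C)\rangle$. Since $C$ contains its own characteristic sample, a learner that identifies the class must return a grammar for $C$ on input $C$. The only possible characteristic sample for $L$ is therefore $L$ itself, whose size is $m^2(m+2)=\Omega(s^3)$.

## 7 Conclusion

The correctness of greedy tier learning rests on two facts: every symbol outside the target tier is removed, and no removal enlarges the conjectured language. A small set of witnesses makes the learner behave as though it had seen the whole target. Together these give identification in polynomial time and data for TSL$_2$ and for every other fixed $k$.

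## References

Colin de la Higuera. 1997. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2):125–138.

Colin de la Higuera. 2010. *Grammatical Inference: Learning Automata and Grammars*. Cambridge University Press.

Pedro García, Enrique Vidal, and José Oncina. 1990. Learning locally testable languages in the strict sense. In *Proceedings of the Workshop on Algorithmic Learning Theory*, pages 325–338.

E. Mark Gold. 1967. Language identification in the limit. *Information and Control*, 10:447–474.

Jeffrey Heinz. 2010. String extension learning. In *Proceedings of the 48th Annual Meeting of the Association for Computational Linguistics*, pages 897–906.

Jeffrey Heinz, Chetan Rawal, and Herbert G. Tanner. 2011. Tier-based strictly local constraints for phonology. In *Proceedings of the 49th Annual Meeting of the Association for Computational Linguistics*, pages 58–64.

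Adam Jardine and Jeffrey Heinz. 2016. Learning Tier-based Strictly 2-Local languages. *Transactions of the Association for Computational Linguistics*, 4:87–98.

Adam Jardine and Kevin McMullin. 2017. Efficient learning of Tier-based Strictly $k$-Local languages. In *Language and Automata Theory and Applications (LATA 2017)*. Springer. doi:10.1007/978-3-319-53733-7_4.

Dakotah Lambert. 2021. Grammar interpretations and learning TSL online. In *Proceedings of the Fifteenth International Conference on Grammatical Inference*, PMLR 153:81–91.

Dakotah Lambert and James Rogers. 2020. Tier-based strictly local stringsets: Perspectives from model and automata theory. In *Proceedings of the Society for Computation in Linguistics 2020*, pages 159–166.
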